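\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ftheorem}{Featured Theorem}
\renewcommand{\theftheorem}{\Alph{ftheorem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Imat}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the matrix bounds for inclusion probabilities\\ in rejective sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruetz and Schnass proved three non-asymptotic bounds for matrices of inclusion probabilities in rejective sampling, one in operator norm and two in the semi-definite order. We derive all three from one elementary fact: a sample of size $n$ known to contain the index $i$ is, once $i$ is removed, distributed like a sample of size $n-1$ known to miss $i$. The proof is self-contained and needs no counting, no theory of negative dependence and no Schur product theorem. It also improves the constants in two of the three bounds.
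\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of Ruetz and Schnass \cite{RS} on rejective sampling. In this model each index $i\in[K]=\{1,\dots,K\}$ enters a random set $S$ independently with probability $p_i\in(0,1)$, and the outcome is conditioned on $|S|=n$. We write $\P_n$ and $\E_n$ for the resulting probability and expectation, and $\one_S$ for the indicator vector of $S$. The inclusion probabilities $\pi_i(n)=\P_n(i\in S)$ and $\pi_{ij}(n)=\P_n(i,j\in S)$ are then the entries of
\[
\pi=\pi(n)=\E_n[\one_S]\qquad\text{and}\qquad \Sigma_n=\E_n[\one_S\one_S^t].
\]
Below, $D_x$ is the diagonal matrix with diagonal $x$, $\odot$ is the entrywise product and $\|\cdot\|$ is the operator norm. We write $A\preceq B$ if $B-A$ is positive semi-definite (p.s.d.), and $\chi_E$ for the indicator of an event $E$.

\begin{ftheorem}[{\cite[Theorem 2]{RS}}]\label{featured}
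Let $1\le n<K$. For every $A\in\R^{K\times K}$ and every $L\subseteq[K]$ with $|L|<n$,
\begin{align*}
\|A\odot\Sigma_n\|&\le\frac{1+\|\pi\|_\infty}{(1-\|\pi\|_\infty)^2}\cdot\|D_\pi[A-A\odot\Imat]D_\pi\|+\|A\odot D_\pi\|,\\
\Sigma_n&\preceq\pi\pi^t+2D_\pi,\\
\E_n\big[\one_{S\setminus L}\one_{S\setminus L}^t\cdot\chi_{L\subseteq S}\big]&\preceq\Sigma_{n-|L|}\cdot\prod_{\ell\in L}\frac{\pi_\ell}{1-\pi_\ell}.
\end{align*}
\end{ftheorem}

Nothing is lost by excluding $n\in\{0,K\}$. In these cases $S$ is deterministic, and each inequality is trivial whenever its constant is defined.

Our approach is to trade an index that is present in the sample for an index that is absent from a smaller sample. Trading two indices writes the off-diagonal part of $A\odot\Sigma_n$ as an average of submatrices of a single matrix, which gives the first bound. Trading one index shows that two matrices with non-negative eigenvalues add up to the identity, modulo constant vectors, which gives the second. Trading all indices in $L$ gives the third.

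After recalling the model, we state a sharper form of the theorem in Section~\ref{sec_results} and compare our argument with the existing ones. The proofs are in Section~\ref{sec_proofs}.

\subsection{Motivation and rejective sampling model}

Rejective sampling is a classical design in survey statistics, \cite{Hajek,CDL,Tille}. In sparse signal processing it models supports of a fixed size in which some indices occur more often than others. If $D_S$ denotes the diagonal matrix with diagonal $\one_S$, then restricting a matrix $A$ to such a support and averaging gives $\E_n[D_SAD_S]=A\odot\Sigma_n$. Expectations of this kind have to be estimated in the convergence analysis of dictionary learning, \cite{RSdico}.

We need only one property of the model. With the odds $w_i=p_i/(1-p_i)$, the probability of a set $I$ before conditioning is $\prod_{i\in I}w_i\cdot\prod_{k\in[K]}(1-p_k)$. So for each size $0\le m\le K$ there is a constant $Z_m>0$ such that
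\begin{equation}\label{model}
\P_m(I):=\P_m(S=I)=\frac{1}{Z_m}\prod_{i\in I}w_i\qquad\text{if }|I|=m,
\end{equation}
and $\P_m(I)=0$ otherwise. The weights stay fixed when we vary $m$ or remove an index from the population. No assumption is made on $\sum_ip_i$.

\section{Main results}\label{sec_results}

The proof yields the following version of Featured Theorem~\ref{featured}.

\begin{theorem}[Sharpened matrix bounds]\label{main}
Let $1\le n<K$, $\pi=\pi(n)$ and $\rho_i=\pi_i/(1-\pi_i)$. For every $A\in\R^{K\times K}$ with off-diagonal part $H=A-A\odot\Imat$, and every $L\subseteq[K]$ with $|L|<n$,
\begin{align}
\|A\odot\Sigma_n\|&\le\|D_\rho HD_\rho\|+\|A\odot D_\pi\|,\tag{a}\\
\Sigma_n&\preceq\pi\pi^t+D_\pi,\tag{b}\\
\E_n\big[\one_{S\setminus L}\one_{S\setminus L}^t\cdot\chi_{L\subseteq S}\big]&\preceq\Sigma_{n-|L|}\cdot\prod_{\ell\in L}\rho_\ell.\tag{c}
\end{align}
\end{theorem}

Since $D_\rho=(\Imat-D_\pi)^{-1}D_\pi$, we have
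\[
\|D_\rho HD_\rho\|\le(1-\|\pi\|_\infty)^{-2}\,\|D_\pi HD_\pi\|.
\]
Theorem~\ref{main} therefore contains all of Featured Theorem~\ref{featured}. It saves the factor $1+\|\pi\|_\infty$ in the first bound and the factor $2$ in the second.

The only earlier proof of the first bound that we know is the one in \cite{RS}. It applies a recursion for $\pi_{ij}(n)$, \cite[Eq.~5.21]{Tille}, once from each side, estimates the resulting terms separately, and controls the remainder through Schur's product theorem and a factorisation of p.s.d.\ block matrices. Here all of this is replaced by the exact formula~\eqref{average}.

The second bound is proved in \cite{RS} by grouping pairs of samples according to their intersection and symmetric difference, and counting within each group. A shorter route is known. The inequality $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$ makes $\Sigma_n-\pi\pi^t$ a graph Laplacian, and a Laplacian is at most twice its diagonal, see Anari, Haqi and Ma \cite[Section~2]{AHM} and Cesari and Colomboni \cite[Section~1.2]{CC}. Inequality (b) with constant $1$ is also known in another language. The matrix $\Sigma_n-\pi\pi^t-D_\pi$ is the Hessian of $z\mapsto\log\E_n[\prod_{i\in S}z_i]$ at the all-ones vector $\one$, so (b) expresses the log-concavity of elementary symmetric polynomials, \cite{ML,BH}. Our proof of (b) needs neither negative correlation nor log-concavity, and it involves no induction. Its only input inequality is that covariance matrices are p.s.d.

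For (c) we keep the idea of \cite{RS}, which is to remove the elements of $L$ one at a time. We apply it to the probability of a single set instead of a matrix-valued expectation, and this removes the computation.

\begin{example}[Uniform sampling]
If all weights are equal, then $\pi_i=n/K$ and $\pi_{ij}=\frac{n(n-1)}{K(K-1)}$ for $i\ne j$. For $x$ orthogonal to $\one$ this gives
\[
x^t(\Sigma_n-\pi\pi^t)x=\frac{K-n}{K-1}\cdot x^tD_\pi x.
\]
Letting $K$ grow, we see that for no $n$ can the constant $1$ in (b) be replaced by a smaller one.
\end{example}

The sharp constant in (b) has a further consequence, which is not needed for Featured Theorem~\ref{featured}. The constant in the operator norm bound does not have to blow up as $\|\pi\|_\infty\to1$.

\begin{corollary}\label{absolute}
In the setting of Theorem~\ref{main},
\[
\|A\odot\Sigma_n\|\le2\,\|D_\pi HD_\pi\|+\|A\odot D_\pi\|.
\]
\end{corollary}

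\section{Proof of main results}\label{sec_proofs}

We use two classical facts and prove both. The first is the trade described in the introduction. It underlies the standard recursions for inclusion probabilities, \cite{CDL,Tille}, and is also used in \cite{RS}.

\begin{lemma}[Trading an index]\label{trade}
For $i\in[K]$ and $1\le m\le K$ the following distributions coincide:
\begin{itemize}
\item that of $S\setminus\{i\}$ under $\P_m(\,\cdot\mid i\in S)$,
\item that of $S$ under $\P_{m-1}(\,\cdot\mid i\notin S)$,
\item that of a rejective sample of size $m-1$ from $[K]\setminus\{i\}$.
\end{itemize}
In particular, for every $J\subseteq[K]\setminus\{i\}$,
\begin{equation}\label{shift}
\P_m(J\cup\{i\})=r_i(m)\cdot\P_{m-1}(J),\qquad\text{where}\quad r_i(m):=\frac{\pi_i(m)}{1-\pi_i(m-1)}.
\end{equation}
\end{lemma}

\begin{proof}
All three distributions live on the sets $J\subseteq[K]\setminus\{i\}$ of size $m-1$, and by \eqref{model} all three are proportional to $\prod_{j\in J}w_j$. Equation~\eqref{shift} is the equality of the first two.
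\end{proof}

The second fact is that inclusion probabilities grow with the sample size. This is a case of Efron's monotonicity theorem, \cite{Efron}, and it also follows from Newton's inequalities, see \cite[Lemma~5]{AHM}. In \cite{RS} it is obtained from the theory of strongly Rayleigh measures, \cite{BBL}, or by another count of pairs. The proof below is a probabilistic form of the familiar induction showing that sums of independent Bernoulli variables are log-concave.

\begin{lemma}[Monotonicity]\label{mono}
For every $j\in[K]$ we have $\pi_j(0)\le\pi_j(1)\le\dots\le\pi_j(K)$. Consequently, in the setting of Theorem~\ref{main},
\begin{equation}\label{rbound}
0\le r_j(m)\le\rho_j\qquad\text{for all }1\le m\le n.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $K$, the case $K=1$ being trivial. Pick $i\ne j$ and let $q(m)$ be the probability that a rejective sample of size $m$ from $[K]\setminus\{i\}$ contains $j$. By the induction hypothesis $q$ is non-decreasing. For $0<m<K$, conditioning on whether $i\in S$ and using Lemma~\ref{trade} gives
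\[
\pi_j(m)=\pi_i(m)\cdot q(m-1)+(1-\pi_i(m))\cdot q(m).
\]
Thus $q(m-1)\le\pi_j(m)\le q(m)$. Together with $\pi_j(0)=0$ and $\pi_j(K)=1$, this shows that $\pi_j(m)$ is non-decreasing in $m$.
\end{proof}

Each of the three bounds now takes one paragraph.

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{(a)} As $A\odot\Sigma_n=H\odot\Sigma_n+A\odot D_\pi$, it suffices to prove $\|H\odot\Sigma_n\|\le\|D_\rho HD_\rho\|$. For $n=1$ the left side is zero, so let $n\ge2$. For $i\ne j$ we apply \eqref{shift} twice to $\P_n(J\cup\{i,j\})$ and sum over $J\subseteq[K]\setminus\{i,j\}$, which gives
\[
\pi_{ij}(n)=r_i(n)\cdot r_j(n-1)\cdot\P_{n-2}(i,j\in S^c).
\]
Because $H$ has zero diagonal, it follows that
\begin{equation}\label{average}
H\odot\Sigma_n=\E_{n-2}\big[D_{S^c}D_{r(n)}\,H\,D_{r(n-1)}D_{S^c}\big].
\end{equation}
By \eqref{rbound}, the matrix inside the expectation is $D_\rho HD_\rho$ multiplied on each side by a diagonal matrix with entries in $[0,1]$. Its norm, and hence the norm of its expectation, is at most $\|D_\rho HD_\rho\|$.
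\hfill\textbf{(a)}\,$\checkmark$

\medskip\noindent
\textbf{(b)} Let $C_m=\Sigma_m-\pi(m)\pi(m)^t\succeq0$ be the covariance matrix of $\one_S$ under $\P_m$, and put
\[
M=D_\pi^{-1}C_n\qquad\text{and}\qquad N=(\Imat-D_{\pi(n-1)})^{-1}C_{n-1}.
\]
For a positive diagonal matrix $D$, the product $D^{-1}C_m$ is similar to $D^{-1/2}C_mD^{-1/2}$. So $M$ and $N$ have real non-negative eigenvalues, and the claim $C_n\preceq D_\pi$ says that those of $M$ are at most~$1$. The $i$-th rows of $M$ and $N$ are
\[
\E_n[\one_S^t\mid i\in S]-\pi(n)^t\qquad\text{and}\qquad\pi(n-1)^t-\E_{n-1}[\one_S^t\mid i\notin S].
\]
By Lemma~\ref{trade} the first conditional expectation equals the second plus $\one_{\{i\}}^t$. Hence
\begin{equation}\label{complementary}
M+N=\Imat-\one\,[\pi(n)-\pi(n-1)]^t.
\end{equation}
Now let $u^tM=\lambda u^t$ with $u\ne0$ and $\lambda\ne0$. Since $|S|$ is constant we have $M\one=0$, and so $u^t\one=0$. Then \eqref{complementary} gives $u^tN=(1-\lambda)u^t$, and therefore $1-\lambda\ge0$.
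\hfill\textbf{(b)}\,$\checkmark$

\medskip\noindent
\textbf{(c)} Abbreviate $\rho^L=\prod_{\ell\in L}\rho_\ell$. For $J$ disjoint from $L$, removing the elements of $L$ one by one with \eqref{shift} and \eqref{rbound} gives $\P_n(J\cup L)\le\rho^L\cdot\P_{n-|L|}(J)$. Every matrix $\one_J\one_J^t$ is p.s.d., so
\[
\E_n\big[\one_{S\setminus L}\one_{S\setminus L}^t\cdot\chi_{L\subseteq S}\big]
=\sum_{J\subseteq[K]\setminus L}\P_n(J\cup L)\,\one_J\one_J^t
\preceq\rho^L\sum_{J\subseteq[K]}\P_{n-|L|}(J)\,\one_J\one_J^t.
\]
The last sum is $\Sigma_{n-|L|}$.
\hfill\textbf{(c)}\,$\checkmark$
\end{proof}

\begin{remark}
Lemma~\ref{mono} is not a detour, because (c) implies it. For $2\le n<K$ and $L=\{k\}$, evaluate the quadratic forms in (c) at $x=\one-(n-1)\one_{\{k\}}$ and divide by $(n-1)^2$. The result is $\pi_k(n)\le\rho_k\,(1-\pi_k(n-1))$, that is, $\pi_k(n-1)\le\pi_k(n)$.
\end{remark}

We close with the corollary. Its proof uses an inequality of Schur \cite{Schur}, whose usual derivation we include. The passage to a p.s.d.\ matrix with unit diagonal also appears, for a different matrix, in the proof of \cite[Theorem~11]{AHM}.

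\begin{proof}[Proof of Corollary~\ref{absolute}]
By (b) the matrix $R=D_\pi^{-1}(\pi\pi^t+D_\pi-\Sigma_n)D_\pi^{-1}$ is p.s.d. It satisfies $R_{ii}=1$ and $\pi_{ij}=\pi_i\pi_j(1-R_{ij})$ for $i\ne j$. With $B=D_\pi HD_\pi$ we thus have $H\odot\Sigma_n=B-B\odot R$, and it suffices to show $\|B\odot R\|\le\|B\|$. Write $R=\sum_sv_sv_s^t$. The unit diagonal means that $\sum_s\|v_s\odot x\|_2^2=\|x\|_2^2$ for all $x$, so the Cauchy--Schwarz inequality gives
\[
|x^t(B\odot R)y|=\Big|\sum_s(v_s\odot x)^tB\,(v_s\odot y)\Big|\le\|B\|\cdot\|x\|_2\cdot\|y\|_2.\qedhere
\]
\end{proof}

\end{document}
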